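\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ent}{\mathsf H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm e}
\newcommand{\PP}{\mathbb P}
\newcommand{\head}[1]{\bigskip{\em #1}\ }

\title{Counting circuits by belief propagation: a proof for sparse,
tree-like and robustly connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Bethe approximation gives the entropy of long circuits, and the length of the longest one, in every sequence of $N$-vertex graphs which is sparse, locally tree-like and robustly connected. The last condition means that deleting $o(N)$ vertices leaves a component of $N-o(N)$ vertices. The graphs need not be random. Lengths and logarithms of counts are determined up to $o(N)$. On connected graphs of this kind, every fixed point of the algorithm of Marinari, Monasson and Semerjian returns a correct point of the entropy curve. A regularized version always converges, in polynomial time, and reaches any prescribed accuracy on these graphs. Applications include regular expanders of diverging girth and preferential attachment networks.
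\end{abstract}

\head{Introduction.}
Most of what can be computed about a large sparse network comes from the neighbourhoods of its vertices. Long circuits would seem to escape this approach. No local inspection tells one circuit from a union of several, and deciding whether a graph has a circuit of prescribed length is NP-complete. Marinari, Monasson and Semerjian~\cite{MMS} nevertheless proposed a local message passing algorithm to count long circuits, based on the Bethe approximation~\cite{YFW}. They ran it on a map of the Internet and derived predictions for random graphs (see also~\cite{MS}). They left open when the iteration converges, whether its output bounds the true number, and what happens in correlated or growing networks. Behind these questions lies a more basic one: on which individual graphs is the answer right?

For random regular graphs, circuits can be counted by moment methods~\cite{RW,Garmo}. For Erd\H os--R\'enyi graphs, the limiting length of the longest circuit was obtained for large mean degree in~\cite{AF}, and for every mean degree by Bai, Wu and Yan~\cite{BWY}, who join long paths by means of fresh random edges. In deterministic expanders the existence of long circuits is well developed~\cite{Kriv,DMMPS}. In particular, Ma and Zhao~\cite{MZ} merge long disjoint circuits at a small cost in total length. These existence results do not determine how many circuits there are. On the counting side, the Bethe approximation is known to be asymptotically exact on tree-like graphs for several models with local constraints~\cite{DMS,Salez}. Being a single circuit is not such a constraint.

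In this paper we show that the algorithm is asymptotically exact under three deterministic conditions: bounded mean degree, few short circuits, and no macroscopic bottleneck. No regularity, spectral estimate or local limit is assumed. The proof has two parts. The first solves a model in which paths may end, at a price, as in the penalized optimization of~\cite{BWY}. The second shows that in an expander, however weak, $o(N)$ disjoint paths can be sewn into one circuit by changing $o(N)$ edges. Such a change costs no entropy at the leading order. We then apply the result to regular, inhomogeneous and growing networks, and show that neither the second nor the third condition can be dropped.

\head{Definitions and algorithm.}
Let $G=(V,E)$ be a simple graph with $N$ vertices. Vertex $i$ has neighbourhood $\partial i$ and degree $d_i$. A subgraph is identified with its edge set and with its indicator vector. A circuit is a connected subgraph with all degrees equal to $2$, and the empty set counts as a circuit of length $0$. Let $\cN_L$ be the number of circuits with $L$ edges. We write $\Ent$ for Shannon entropy and $\KL$ for relative entropy, a number in $[0,1]$ standing for the corresponding Bernoulli law. For $x\in\mathbb R^E$ put $|x|=\sum_e|x_e|$.

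The algorithm of~\cite{MMS} is the case $h=0$ of the following procedure.

\begin{center}\rule{8cm}{0.4pt}\\[2pt]{\sc Circuit counting with a field}\end{center}

\noindent{\sc Input:} a graph $G$, an activity $u>0$ and a field $h\in[0,1]$.

\smallskip\noindent{\sc Operation:} starting from positive messages, update all oriented edges simultaneously by
\begin{equation}\label{bp}
y_{i\to j}\ \longleftarrow\ \frac{h+q_1}{1+hq_1+q_2},
\end{equation}
where $q_1,q_2$ are the first two elementary symmetric polynomials of the numbers $u\,y_{m\to i}$, $m\in\partial i\setminus j$.

\smallskip\noindent{\sc Output:} at a fixed point, let $Z_i$ be the expression $1+hq_1+q_2$ formed with all $m\in\partial i$. For $e=(ij)$ let $Z_e=1+u\,y_{i\to j}y_{j\to i}$ and $p_e=1-1/Z_e$. Return
\begin{equation}\label{out}
\ell=\frac{|p|}N,\qquad
\sigma=\frac1N\Big(\sum_i\ln Z_i-\sum_e\ln Z_e\Big)-\ell\ln u .
\end{equation}
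\begin{center}\rule{8cm}{0.4pt}\end{center}

We also need a variational form of the Bethe entropy. Let
\[
P=\Big\{x\in[0,1]^E:\sum_{e\ni i}x_e\le2\ \ \forall i\Big\},\qquad
P_0=\Big\{x\in P: 2x_e\le\sum_{f\ni i}x_f\ \ \forall i,\ \forall e\ni i\Big\}.
\]
If $x\in P$, the numbers $(x_e)_{e\ni i}$ are the marginals of some random set $A$ of at most two edges at $i$. If $x\in P_0$, one can also require $|A|\ne1$. Maximizing over the laws of $A$ with these marginals, set
\[
s_i^h(x)=\max\big\{\Ent(A)+\PP(|A|=1)\ln h\big\},\qquad
b_i^h(x)=s_i^h(x)-\frac12\sum_{e\ni i}\Ent(x_e),\qquad
\cB_h=\sum_ib_i^h .
\]
For $h=0$ the domain is $P_0$, and only laws with $|A|\neq1$ are allowed. The Bethe predictions for the largest length and for the entropy are
\[
L^*=\max_{x\in P_0}|x|,\qquad
S(L)=\max\{\cB_0(x):x\in P_0,\ |x|=L\}\quad(0\le L\le L^*).
\]
Computing $L^*$ is a linear program, and we shall see that $\cB_0$ is concave.

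Consider now a sequence of graphs with $N\to\infty$, and the following conditions.
\begin{itemize}
\item[(H1)] {\em Sparse.} $2|E|\le cN$ for a constant $c\ge1$.
\item[(H2)] {\em Tree-like.} For every $k$, all non-empty circuits of length at most $k$ can be destroyed by deleting $o(N)$ vertices.
\item[(H3)] {\em Robustly connected.} For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, the deletion of at most $\delta N$ vertices always leaves a component with at least $(1-\varepsilon)N$ vertices.
\end{itemize}
Bounded-degree expanders of diverging girth satisfy all three. Leaves, long chains and heavy-tailed degrees are also allowed.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}. Then $\cN_L=0$ for $L>L^*$, and there is a sequence $\delta_N\to0$ such that
\[
\ln\cN_L\le S(L)+\delta_NN\qquad\text{for all integers }0\le L\le L^* .
\]
If {\rm(H3)} holds too, $\delta_N$ can be chosen so that for every real $L\in[0,L^*]$ there is an integer $L'$ with
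\[
|L'-L|\le\delta_NN,\qquad \ln\cN_{L'}\ge S(L)-\delta_NN .
\]
In particular, under all three conditions the longest circuit has length $L^*-o(N)$.
\end{theorem}

Some freedom in the length is unavoidable, since $G$ may be bipartite. We write $\widetilde\cN(L)$ for the number of circuits whose length is within $\delta_NN$ of $L$.

\begin{theorem}\label{algo}
{\rm(a)} On a connected graph, every non-negative fixed point with $h=0$ gives $N\sigma=S(N\ell)$. For connected graphs satisfying {\rm(H1)--(H3)} and for fixed $u$, every such fixed point gives $N\sigma=\ln\widetilde\cN(N\ell)+o(N)$.

{\rm(b)} Let $G$ be connected, of minimum degree at least $2$, and not a circuit. For $h=0$ there is at most one positive fixed point. If it exists, the iteration converges to it geometrically from every positive initial condition.

{\rm(c)} For $h>0$ the iteration converges on every graph, in a number of steps polynomial in $N$, $u$, $1/h$ and the number of digits required. Assume {\rm(H1)--(H3)}, fix $u$ and $\varepsilon>0$, and then fix $h>0$ small enough. For large $N$ there is an integer $L$ with $|L-N\ell|\le\varepsilon N$ and $|\ln\cN_L-N\sigma|\le\varepsilon N$, and
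\[
\Big|\ln\sum_{L'}\cN_{L'}u^{L'}-N(\sigma+\ell\ln u)\Big|\le\varepsilon N .
\]
\end{theorem}

\head{Application to arbitrary graphs: convergence and concavity.}
In the proofs each edge may have its own activity $u_e=\ee^{\theta_e}$, which replaces $u$ in $u\,y_{m\to i}$ for $e=(mi)$ and in $Z_e$. Put $g=q_1/(1+q_2)$, a function of any number of variables. The right side of~\eqref{bp} is $g$ evaluated at the numbers $u_{(mi)}y_{m\to i}$ and at one more variable equal to $h$.

The next lemma is an elementary instance of the influence bounds known for polynomials without zeros in a half-plane~\cite{AASV}.

\begin{lemma}\label{infl}
Let $z_1,\dots,z_k>0$ and $c_m=\partial\ln g/\partial\ln z_m$. Then $\sum_m|c_m|\le1$, strictly if $k\ge2$. Moreover $\sum_{m\ge2}|c_m|\le1-z_1/(q_1(1+q_2))$.
\end{lemma}
\begin{proof}
Write $a=q_1$ and $b=1+q_2$, so that $c_m=z_m/a-z_m(a-z_m)/b$. Split the indices into two sets $I,J$. Let $s,t$ be the sums of the variables in $I,J$, and $q_I,q_J$ their second symmetric polynomials. Since $a=s+t$, $b=1+q_I+q_J+st$ and $t^2\ge q_J$,
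\[
1-\sum_Ic_m+\sum_Jc_m=\frac{2t}a+\frac{2(q_I-q_J)}b
=\frac{2\,[\,t+(a+t)q_I+s(t^2-q_J)\,]}{ab}\ge\frac{2(t+aq_I)}{ab}.
\]
Splitting by the sign of $c_m$ gives the first claim, as $t+aq_I>0$ when $k\ge2$. For the second, split the indices $m\ge2$ by sign, put the index $1$ first in $I$ and then in $J$, and average the two inequalities.
\end{proof}

Let $h>0$, suppose that $d_i\le\Delta$ and $\theta_e\le M$ everywhere, and put $R=1+\Delta\ee^M/h$. The right side of~\eqref{bp} is always at most $1/h$. If the incoming messages lie in $[0,1/h]$, its numerator is at most $R$ and its denominator at most $R^2$, so it lies in $[h/R^2,1/h]$. On the logarithms of messages in this interval, Lemma~\ref{infl} with $z_1=h$ shows that each update is Lipschitz in the maximum norm, with constant
\begin{equation}\label{rho}
\rho=1-h/R^3<1 .
\end{equation}
Hence the fixed point is unique and depends continuously on $\theta$. This also proves the convergence statement in Theorem~\ref{algo}(c).

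\begin{proof}[Proof of Theorem~\ref{algo}(b)]
In logarithmic coordinates the Jacobian of the iteration has absolute row sums at most $1$. The sum is less than $1$ in the rows $i\to j$ with $d_i\ge3$, and the other rows merely copy one coordinate. Going backwards from any oriented edge, one meets a vertex of degree at least $3$ within $N$ steps. Thus the Jacobian of the $N$th iterate has norm less than $1$ everywhere, and uniformly so on bounded sets. Every ball of the maximum norm centred at a fixed point is invariant, and the $N$th iterate is a strict contraction of it.
\end{proof}

The concavity below parallels that of the Bethe permanent~\cite{Vontobel}. Inequality~\eqref{kl} in its proof is a form of entropic independence~\cite{AJKPV}.

\begin{lemma}\label{var}
Each $b_i^h$ is continuous and concave, and $b_i^h$ decreases to $b_i^0$ uniformly on $P_0$ as $h\downarrow0$. For $h\in[0,1]$, every positive fixed point satisfies
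\begin{equation}\label{phi}
\Phi_h(\theta):=\max_x\,[\cB_h(x)+\theta\cdot x]=\cB_h(p)+\theta\cdot p=\sum_i\ln Z_i-\sum_e\ln Z_e .
\end{equation}
\end{lemma}
\begin{proof}
The function $s_i^h$ is concave and upper semicontinuous on a polytope, hence continuous~\cite[Thm.~10.2]{Rock}. On $P_0$ it decreases to $s_i^0$, by compactness of the set of laws of $A$. Dini's theorem makes the convergence uniform.

Fix $i$, $h>0$ and positive weights $(z_e)_{e\ni i}$. Let $\mu(A)\propto h^{\mathbf 1\{|A|=1\}}\prod_{e\in A}z_e$ for $|A|\le2$, with marginals $\pi_e$. Define
\[
I(x)=\min\{\KL(\nu\|\mu):\nu\text{ has marginals }x\},\qquad J(x)=\frac12\sum_{e\ni i}\KL(x_e\|\pi_e).
\]
Then $I-J$ differs from $-b_i^h$ by an affine function. At an interior point $x$, the minimizing $\nu$ has the same form as $\mu$, with other weights $z'$. The Hessian of $I$ is $\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of $\nu$. The Hessian of $J$ is $\frac12\Lambda^{-1}$, where $\Lambda$ is the diagonal part of $\Sigma$.

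The odds of $e$ under $\nu$ are $z'_e\,g(h,(z'_f)_{f\ne e})$, and $\Lambda^{-1}\Sigma$ is the Jacobian of their logarithms with respect to $\ln z'$. By Lemma~\ref{infl} its absolute row sums, and hence its eigenvalues, are at most $2$. Thus $\Sigma\preceq2\Lambda$ and $I-J$ is convex, which gives the concavity of $b_i^h$. Since $I-J$ vanishes at $\pi$ together with its gradient, every law $\nu$ with marginals $x$ satisfies
\begin{equation}\label{kl}
\KL(\nu\|\mu)\ge\frac12\sum_{e\ni i}\KL(x_e\|\pi_e).
\end{equation}
Letting $h\downarrow0$ extends the concavity to $h=0$. It also extends~\eqref{kl} when $d_i\ge2$, which suffices because a positive fixed point with $h=0$ excludes leaves.

At a positive fixed point, let $\mu_i$ be the law $\mu$ with $z_{(mi)}=u_{(mi)}y_{m\to i}$. By~\eqref{bp} its marginals are the $p_e$. Let $\nu_i$ attain $s_i^h(x)$. The weights of $e=(ij)$ at its two ends have product $u_e^2y_{i\to j}y_{j\to i}$, so expanding the relative entropies gives
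\begin{equation}\label{gap}
\sum_i\ln Z_i-\sum_e\ln Z_e-\cB_h(x)-\theta\cdot x
=\sum_i\Big[\KL(\nu_i\|\mu_i)-\frac12\sum_{e\ni i}\KL(x_e\|p_e)\Big].
\end{equation}
Every bracket is non-negative by~\eqref{kl}. At $x=p$ we have $\nu_i=\mu_i$, and they all vanish.
\end{proof}

For $h>0$, the vector $p(\theta)$ is a continuous subgradient of the convex function $\Phi_h$, so $\nabla\Phi_h=p$. From $\ln h\le s_i^h\le\sum_{e\ni i}\Ent(x_e)$ we get
\begin{equation}\label{bounds}
N\ln h-|E|\ln2\le\cB_h(x)\le\sum_e\Ent(x_e)\le|E|\ln2 .
\end{equation}
Also $\cB_0\ge0$, because $b_i^0$ is concave and vanishes at the extreme points of its local polytope. Under (H1), $S$ is therefore concave with values in $[0,cN]$.

\begin{proof}[Proof of the identity in Theorem~\ref{algo}(a)]
A leaf sends the message $0$, and its edge has $x_e=0$ throughout $P_0$. Deleting it changes neither $N\ell$, $N\sigma$ and $S$ nor the equations for the other messages. We may thus pass to the $2$-core, which is empty or connected. If it is empty the output is $(0,0)$.

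If the core is a circuit, the messages of each orientation are all zero or all positive, and the output is $(0,0)$ unless both orientations are positive. Otherwise any oriented edge can be reached from any other by a non-backtracking walk~\cite{KS}. Positivity propagates along such walks, so the messages are all zero or all positive. The output $(0,0)$ agrees with $S(0)=0$. For a positive fixed point, \eqref{phi} gives $N\sigma=\cB_0(p)=S(|p|)$, together with
\begin{equation}\label{tangent}
S(L)\le N\sigma+(N\ell-L)\ln u\qquad(0\le L\le L^*).\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{cont}
Fix $c$ and $\varepsilon>0$. The following hold uniformly over graphs with $2|E|\le cN$.

{\rm(i)} For small enough $h$, $\cB_h\le\cB_0+\varepsilon N$ on $P_0$.

{\rm(ii)} For each $h>0$ there is $\eta>0$ such that $|\cB_h(x)-\cB_h(x')|\le\varepsilon N$ whenever $x,x'\in P$ and $|x-x'|\le\eta N$.
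\end{lemma}
\begin{proof}
With $t=\sum_{e\ni i}x_e\le2$ we have $\sum_{e\ni i}\Ent(x_e)\le t\ln(\ee d_i/t)\le1+2\ln d_i$. Hence $b_i^h-b_i^0\le1+2\ln d_i$, and the oscillation of $b_i^h$ is at most $1+2\ln d_i+\ln(1/h)$. Since $\sum_id_i\le cN$, the vertices of degree greater than $\Delta$ contribute at most $\varepsilon N/2$ once $\Delta$ is large. Only finitely many degrees remain. For these, (i) follows from uniform convergence. For (ii), uniform continuity bounds the change in $b_i^h$ by $\varepsilon/4$ plus a constant times $\sum_{e\ni i}|x_e-x'_e|$.
\end{proof}

\head{Application to expanders: sewing paths into a circuit.}
A linear forest is a union of vertex-disjoint paths, each with at least one edge. For a vertex set $X$, let $\partial X$ be the set of vertices outside $X$ with a neighbour in $X$. A graph on $n$ vertices is a $\gamma$-expander, $0<\gamma\le1$, if $|\partial X|\ge\gamma|X|$ whenever $|X|\le n/2$.

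\begin{theorem}\label{sew}
Let $\Gamma$ be a $\gamma$-expander on $n$ vertices. Let $F$ be a linear forest with $m\ge1$ paths on the same vertex set, not necessarily contained in $\Gamma$. There is a circuit $C\subseteq F\cup\Gamma$, possibly empty, with
\[
|C\triangle F|=O\big(\gamma^{-5/3}\,m^{1/3}\,n^{2/3}\ln(\ee n/m)\big),
\]
where the implied constant is absolute.
\end{theorem}

The closest result we know is~\cite[Lemma 2.3]{MZ}, which starts from circuits, needs less than expansion, and controls the total length. For counting we must start from open paths and control the number of edges changed. We use P\'osa rotations~\cite{Posa}, which were applied to linear forests in~\cite{DMMPS} under strong expansion. To make up for weak expansion, we let the endpoint retreat along its path after each rotation. One rotation then produces many possible endpoints.

\begin{proof}
If $|X|>n/2$, expansion applied to the complement of $X\cup\partial X$ gives $|\partial X|\ge\gamma(n-|X|-|\partial X|)$. Hence, with $\beta=\gamma/2$,
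\begin{equation}\label{exp}
|\partial X|\ge\beta|X|(n-|X|)/n\qquad\text{for every }X.
\end{equation}
Put $K=\lceil(144n/(\beta m))^{1/3}\rceil$. We show that by changing $O(\beta^{-1}K^2\ln(\ee n/m))$ edges, and adding only edges of $\Gamma$, one obtains a linear forest with $m-1$ paths if $m\ge2$, and a circuit if $m=1$. The theorem follows by repeating this step, since $\sum_{k\le m}k^{-2/3}\ln(\ee n/k)=O(m^{1/3}\ln(\ee n/m))$. If some path has at most $2K^2$ vertices, we simply erase it. Assume that none has.

\smallskip{\em Setting.} Call one end of each path its root. A rooted forest is a linear forest of $m$ paths, each starting at one of these roots. The other ends are its tips. We maintain disjoint vertex sets $A,B,T$, with union $W$. The sets $A$ and $B$ grow, and the target $T$ is fixed.

If $m\ge2$, let $A$ consist initially of the last $K^2$ vertices of $\lfloor m/2\rfloor$ of the paths, and $T$ of the last $K^2$ vertices of the others. If $m=1$, let $A$ consist of the last $K^2$ vertices and $T$ of the first $K^2$. Let $B$ be the set of roots outside $T$. Then $|A|\ge mK^2/3$ and $|T|\ge mK^2/2$, and $W$ contains both ends of every path of $F$. A run is a maximal subpath of $F$, possibly a single vertex, with all its vertices in $W$. After $r$ rounds the following will hold.
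\begin{itemize}
\item[(I1)] Each $x\in A$ is a tip of a rooted forest $F_x\subseteq F\cup\Gamma$. The set $F_x\triangle F$ has at most $(r+1)(K^2+1)$ edges, all with both ends in $A\cup B$.
\item[(I2)] $|B|\le m+|A|/K$.
\item[(I3)] There are at most $2m+|A|/K^2$ runs.
\end{itemize}
For $r=0$, obtain $F_x$ by erasing what lies beyond $x$. Note that by (I1), a vertex outside $A\cup B$ has the same incident edges in $F_x$ as in $F$.

\smallskip{\em One round.} Let $A'$ be the set $A$ at the start of the round. Examine in turn each $v\in\partial A'$, together with a neighbour $x\in A'$ of $v$ in $\Gamma$. If $v\in T$, stop. If $v\in A\cup B$, or if $v$ is within distance $K$ of $W$ along $F$, do nothing. Otherwise, if $v$ is not covered by $F$, add it to $A$ with $F_v=F_x+xv$.

In the remaining case, $v$ is an inner vertex of a path of $F_x$ and $xv\notin F_x$. If that path has tip $x$, let $w_1$ be the successor of $v$ on it. If not, let $w_1$ be the predecessor of $v$. In both cases $F_x+xv-vw_1$ is a rooted forest with $w_1$ as a tip. Let $w_1,w_2,\dots$ be the vertices met along $F$ moving away from $v$, and let $j\le K^2$ be maximal with $w_1,\dots,w_j\notin W$. Then $j\ge K$. Add $v$ to $B$ and $w_1,\dots,w_j$ to $A$, with
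\[
F_{w_i}=F_x+xv-vw_1-w_1w_2-\dots-w_{i-1}w_i .
\]
This preserves (I1). It preserves (I2) because $j\ge K$. It preserves (I3) because either $j=K^2$, or $w_{j+1}\in W$ and the number of runs does not increase.

\smallskip{\em Growth.} Suppose that the round ends without stopping, and put $a'=|A'|$ and $a=|A|$. Let $Q$ be the set of vertices outside $W$ within distance $K$ of $W$ along $F$. Then $\partial A'\subseteq(A\setminus A')\cup B\cup Q$. Each run accounts for at most $2K$ vertices of $Q$, so
\[
|B|+|Q|\le5Km+3a/K\le18a/K .
\]
By~\eqref{exp}, $a-a'\ge\beta a'(n-a')/n-18a/K$. If $a\le2a'$, the choice of $K$ and the bound $n-a'\ge|T|\ge mK^2/2$ give
\[
\frac{18a}K\le\frac{36a'}K\le\frac{\beta a'(n-a')}{2n},\qquad\text{hence}\qquad
\frac{a/(n-a)}{a'/(n-a')}=1+\frac{n(a-a')}{a'(n-a)}\ge1+\frac\beta2 .
\]
The last bound also holds if $a>2a'$. The ratio $|A|/(n-|A|)$ always lies between $m/n$ and $n/m$. The process therefore stops within $1+6\beta^{-1}\ln(n/m)$ rounds, with an edge $xv\in\Gamma$ such that $x\in A$ and $v\in T$.

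\smallskip{\em Last step.} The edges at the vertices of $T$ are the same in $F_x$ as in $F$. If $m\ge2$, the segment of $T$ containing $v$ is thus the final segment of a path of $F_x$, whose tip is not $x$. Erase the part after $v$ and add $xv$. This leaves $m-1$ paths. If $m=1$, the path $F_x$ begins with $T$. If $xv\notin F_x$, erase the part before $v$ and add $xv$ to close a circuit. If $xv\in F_x$, then $F_x$ has at most $K^2$ edges and we erase it. In each case at most $K^2+1$ further edges are changed.
\end{proof}

\begin{corollary}\label{robust}
Assume {\rm(H3)}. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, every linear forest $F\subseteq G$ with at most $\delta N$ paths satisfies $|F\triangle C|\le\varepsilon N$ for some circuit $C$ of $G$.
\end{corollary}
\begin{proof}
We may take $\varepsilon<1/2$. Let $\gamma\le1$ be the constant given by (H3) for $\varepsilon/4$. We extract an expander by a standard deletion argument (compare~\cite{Kriv}). As long as the current graph is not a $\gamma$-expander, remove from it a vertex set violating the definition. The union $X$ of the removed sets always satisfies $|\partial X|\le\gamma|X|$ in $G$. If $|X|$ ever exceeded $\varepsilon N/4$, then at the first such time $|X|\le(1/2+\varepsilon/4)N$. Every component of $G-\partial X$ lies inside or outside $X$, so it would have fewer than $(1-\varepsilon/4)N$ vertices. This contradicts (H3). We thus reach a $\gamma$-expander $\Gamma=G-X$ with $|X|\le\varepsilon N/4$.

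On each path of $F$, skip the vertices of $X$ and join consecutive remaining vertices. This gives a linear forest $F'$ on $V\setminus X$ with at most $\delta N$ paths. For $\delta$ small, Theorem~\ref{sew} gives a circuit $C'\subseteq F'\cup\Gamma$ with $|C'\triangle F'|\le\varepsilon N/2$ (take $C'=\emptyset$ if $F'=\emptyset$). Replace each edge of $C'\cap F'$ by the subpath of $F$ it stands for. These subpaths have disjoint interiors contained in $X$, so we get a circuit $C$ of $G$. Finally $|C\triangle F|\le|C'\triangle F'|+2|X|\le\varepsilon N$.
\end{proof}

\head{Application to tree-like graphs: approximate counting.}
For a subgraph $F$ of maximum degree at most $2$, let $D(F)$ be its number of vertices of degree $1$. For $h>0$, consider the law on these subgraphs with weights $h^{D(F)}\ee^{\theta\cdot F}$, and let $Z(\theta)$ be its normalization. We evaluate $Z$ by the usual combination of correlation decay and interpolation~\cite{DMS}.

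\begin{lemma}\label{girth}
Fix $\Delta$, $M\ge1$ and $h\in(0,1]$. Consider graphs of maximum degree at most $\Delta$ whose girth tends to infinity. Uniformly in $\theta,a\in[-M,M]^E$, we have $\ln Z(\theta)=\Phi_h(\theta)+o(N)$, and $a\cdot F=a\cdot p(\theta)+o(N)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix $r$. For large $N$, the vertices within distance $r$ of an edge $e$ induce a tree. Condition on the state of all edges outside this tree. A vertex at distance $r$ with $0$, $1$ or $2$ occupied outer edges sends the message $h$, $1/h$ or $0$, respectively. The recursion~\eqref{bp} then computes the conditional odds of $e$ exactly. By~\eqref{rho}, the conditional probability of $e\in F$ is $p_e+O(\rho^r)$ for every conditioning. The constants depend only on $\Delta$, $h$ and the upper bound $M$ on $\theta$.

It follows that $\PP(e\in F)=p_e+O(\rho^r)$, and that the covariance of $e$ with any edge outside the tree is $O(\rho^r)$. As $r$ is arbitrary, $a\cdot F$ has mean $a\cdot p+o(N)$ and variance $o(N^2)$.

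It also follows that the derivatives in $t\ge0$ of $\ln Z(\theta-t\mathbf 1)$ and $\Phi_h(\theta-t\mathbf 1)$ differ by $o(N)$, uniformly. Both functions lie between $0$ and $\sum_e\ln(1+\ee^{\theta_e-t})\le|E|\ee^{M-t}$; for $\Phi_h$ this comes from~\eqref{bounds}. Integrate from $0$ to a large fixed $t$.
\end{proof}

The freedom to vary the activities from edge to edge lets us aim this law at any prescribed vector of marginals.

\begin{lemma}\label{tilt}
Assume {\rm(H1)} and {\rm(H2)}, and fix $h\in(0,1]$ and $\eta>0$. There are constants $\Delta,M$ and, for large $N$, a set $U$ of at most $\eta N$ vertices with the following properties. The graph $G'=(V,E')$ obtained by deleting the edges at $U$ has maximum degree at most $\Delta$ and diverging girth. For every $x\in P$ there is $\theta\in[-M,M]^{E'}$ whose fixed point on $G'$ satisfies
\[
|p-x|\le3\eta N,\qquad\theta\cdot p\le\theta\cdot x .
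\]
Here $p$ and $\theta$ are extended by zero to $E$.
\end{lemma}
\begin{proof}
Take $\Delta=\lceil2c/\eta\rceil$. Put in $U$ the vertices of degree greater than $\Delta$. By (H2) and a diagonal argument, $o(N)$ further vertices make the girth diverge. Let $x'$ equal $x$ on $E'$ and $0$ elsewhere, so that $|x-x'|\le2\eta N$. On vectors supported on $E'$, the functionals $\cB_h$ of $G$ and $G'$ agree.

Take $M=1+(c+\ln(1/h))/\eta$, and let $\theta$ minimize $\Phi_h(\theta)-\theta\cdot x'$ over $[-M,M]^{E'}$, with $\Phi_h$ computed on $G'$. The gradient is $p-x'$, so $\theta\cdot(p-x')=-M|p-x'|\le0$. By~\eqref{phi} and~\eqref{bounds},
\[
M|p-x'|\le\cB_h(p)-\cB_h(x')\le(c+\ln(1/h))N .\qedhere
\]
\end{proof}

Under (H1), for $0<\eta\le c$, the number of sets of at most $\eta N$ edges is at most $\ee^{\kappa(\eta)N}$. Here $\kappa(\eta)=\eta\ln(\ee c/\eta)$, which tends to $0$ with $\eta$.

\begin{proposition}\label{upper}
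Assume {\rm(H1)} and {\rm(H2)}. A random circuit $C$ with marginals $x$ has $x\in P_0$ and $\Ent(C)\le\cB_0(x)+o(N)$, uniformly in the law of $C$.
\end{proposition}
\begin{proof}
Every circuit lies in $P_0$, which is convex. Given $\varepsilon$, fix $h$ by Lemma~\ref{cont}(i). Apply Lemma~\ref{tilt} with $\eta$ small, and put $C'=C\cap E'$. Both $|C\setminus C'|$ and $D(C')$ are at most $2\eta N$. Gibbs' inequality on $G'$ gives
\[
\Ent(C')\le\ln Z(\theta)-\theta\cdot x+2\eta N\ln(1/h).
\]
By Lemma~\ref{girth} and~\eqref{phi}, $\ln Z(\theta)-\theta\cdot x\le\cB_h(p)+o(N)$. For $\eta$ small, Lemma~\ref{cont} gives $\cB_h(p)\le\cB_0(x)+2\varepsilon N$. Therefore
\[
\Ent(C)\le\cB_0(x)+\big[2\varepsilon+2\eta\ln(1/h)+\kappa(2\eta)+o(1)\big]N .
\]
Let $N\to\infty$, then $\eta\to0$, then $\varepsilon\to0$.
\end{proof}

\begin{proposition}\label{lower}
Assume {\rm(H1)--(H3)}. Fix $\varepsilon>0$ and $\lambda\ge0$, and then fix $h>0$ small enough. For large $N$ and every $x\in P$ with $\cB_h(x)\ge-\lambda N$, there is an integer $L$ with
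\[
\big|L-|x|\big|\le\varepsilon N,\qquad\ln\cN_L\ge\cB_h(x)-\varepsilon N .
\]
\end{proposition}
\begin{proof}
Choose $\xi\le1/3$ with $4\xi+\kappa(2\xi)\le\varepsilon$. Let $\delta$ be given by Corollary~\ref{robust} for $\xi$, and fix $h\le\exp(-(\lambda+c+2)/\delta)$. Apply Lemma~\ref{tilt} with $\eta$ so small that $|p-x|\le\xi N$ and, by Lemma~\ref{cont}(ii), $\cB_h(p)\ge\cB_h(x)-\xi N$.

Let $\mathcal F$ be the family of subgraphs $F\subseteq G'$ of maximum degree at most $2$ such that $|F|$ and $\theta\cdot F$ are within $\xi N$ of $|p|$ and $\theta\cdot p$. By Lemma~\ref{girth} it has probability at least $1/2$, and
\[
\sum_{F\in\mathcal F}h^{D(F)}\ge\tfrac12Z(\theta)\,\ee^{-\theta\cdot p-\xi N}\ge\ee^{\cB_h(x)-3\xi N}\ge\ee^{-(\lambda+1)N}.
\]
The terms with $D(F)>\delta N$ contribute at most $2^{|E|}h^{\delta N}\le\ee^{-(\lambda+2)N}$. Since $h\le1$, at least $\frac12\ee^{\cB_h(x)-3\xi N}$ members of $\mathcal F$ have $D(F)\le\delta N$.

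Each of these consists of at most $\delta N/2$ paths and, as the girth diverges, $o(N)$ circuits. Delete one edge from each circuit and apply Corollary~\ref{robust}. We obtain a circuit $C$ of $G$ with $|C\triangle F|\le2\xi N$, whose length is within $4\xi N$ of $|x|$. A given $C$ arises from at most $\ee^{\kappa(2\xi)N}$ subgraphs $F$. There are at most $N+1$ lengths, and the most frequent one satisfies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bound, apply Proposition~\ref{upper} to a uniformly chosen circuit of length $L$, if there is one. Its marginals satisfy $x\in P_0$ and $|x|=L$. For the lower bound, take $x\in P_0$ attaining $S(L)$. Then $\cB_h(x)\ge S(L)\ge0$, so Proposition~\ref{lower} applies with $\lambda=0$. Both estimates are uniform in $L$, and a diagonal choice of $\varepsilon$ gives $\delta_N$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{algo}]
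In (a), Theorem~\ref{main} gives $\ln\widetilde\cN(N\ell)\ge N\sigma-o(N)$. The reverse inequality follows from Theorem~\ref{main} and~\eqref{tangent} when the fixed point is positive on the core. When the output is $(0,0)$, it follows from $\ln\widetilde\cN(0)\le\kappa(\delta_N)N$.

In (c), write $\Phi_h(u)$ for the value at constant activity $u$. By~\eqref{phi}, $\Phi_h(u)=N(\sigma+\ell\ln u)\ge0$ and $N\sigma=\cB_h(p)\ge-N|\ln u|$. Theorem~\ref{main} gives, uniformly in $L$,
\begin{equation}\label{sandwich}
\ln\cN_L+L\ln u\le\Phi_0(u)+o(N)\le\Phi_h(u)+o(N).
\end{equation}
Apply Proposition~\ref{lower} to $x=p$, with $\lambda=|\ln u|$ and accuracy $\varepsilon'$. It gives an $L$ within $\varepsilon'N$ of $N\ell$ with $\ln\cN_L\ge N\sigma-\varepsilon'N$. Together with~\eqref{sandwich}, this proves both estimates once $\varepsilon'(1+|\ln u|)<\varepsilon$.
\end{proof}

In~\cite{MMS}, $p_e$ is interpreted as the fraction of circuits passing through $e$. This too is correct when the messages do not degenerate.

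\begin{proposition}
Assume {\rm(H1)--(H3)}, with $G$ connected and of minimum degree at least $3$. Fix $u$, let $h=0$, and take fixed points whose messages stay in a fixed compact subset of $(0,\infty)$. If $C$ is uniform among the circuits counted by $\widetilde\cN(N\ell)$, then $\sum_e|\PP(e\in C)-p_e|=o(N)$.
\end{proposition}
\begin{proof}
The marginals $x$ of $C$ satisfy $|x|=N\ell+o(N)$. Proposition~\ref{upper} and Theorem~\ref{algo}(a) give $\cB_0(x)\ge N\sigma-o(N)$. The non-negative brackets in~\eqref{gap} therefore sum to $o(N)$. For $d_i\ge3$ the local polytope has full dimension even at $h=0$, and Lemma~\ref{infl} is strict. The Hessian computation in Lemma~\ref{var} then shows that $I-J$ is strictly convex in the interior, so the bracket at $i$ vanishes only if $x$ and $p$ agree at $i$. By compactness, for $d_i\le\Delta$ the bracket is bounded away from $0$ when $\sum_{e\ni i}|x_e-p_e|$ is. The vertices of larger degree contribute at most $4cN/\Delta$ to $|x-p|$.
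\end{proof}

\head{Application to regular and random graphs: analytical results.}
In a $d$-regular graph with $d\ge3$, all $b_i^0$ are the same symmetric concave function. By Jensen's inequality, $S(N\ell)$ is attained at the constant vector $x_e=2\ell/d$. Hence $L^*=N$ and
\begin{equation}\label{reg}
\frac{S(N\ell)}N=-(1-\ell)\ln(1-\ell)+\Big(\frac d2-\ell\Big)\ln\Big(1-\frac{2\ell}d\Big)+\ell\ln(d-1).
\end{equation}
This is the known entropy of random regular graphs~\cite{Garmo,MS}. By Theorem~\ref{main} it holds for every sequence of $d$-regular expanders of diverging girth, such as those of~\cite{LPS}. For instance, cubic expanders of diverging girth have $(4/3)^{N/2+o(N)}$ circuits of length $N-o(N)$.

More generally, the entropy depends only on the local limit when there is one. Local convergence means that, for every $r$, the law of the ball of radius $r$ around a uniformly chosen vertex converges.

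\begin{corollary}\label{local}
Assume {\rm(H1)} and {\rm(H3)}, and suppose that the graphs converge locally to a locally finite random rooted tree $\mathcal T$. Let $\mathcal T^\Delta$ be obtained by deleting the edges at vertices of degree greater than $\Delta$. With $o$ the root, and $Z_o,Z_e$ evaluated at the unique fixed point of~\eqref{bp} on $\mathcal T^\Delta$, the limit
\[
f(u)=\lim_{h\downarrow0}\ \lim_{\Delta\to\infty}\ \mathbb E\Big[\ln Z_o-\frac12\sum_{e\ni o}\ln Z_e\Big]
\]
exists. The length of the longest circuit, divided by $N$, tends to $\ell_{\max}=\lim_{u\to\infty}f(u)/\ln u$. For $0<\ell<\ell_{\max}$,
\[
\frac1N\ln\widetilde\cN(N\ell)\longrightarrow\inf_{u>0}\,[f(u)-\ell\ln u].
\]
\end{corollary}
\begin{proof}
Convergence to a tree implies (H2). Truncating $G$ at degree $\Delta$ changes a vector of $P$ by at most $2cN/\Delta$ in norm. By Lemma~\ref{cont}(ii), its effect on $\Phi_h(u)/N$ tends to $0$ as $\Delta\to\infty$, uniformly in $N$. After truncation, \eqref{phi} and~\eqref{rho} express $\Phi_h(u)/N$ as an average over vertices of a uniform limit of functions of finite balls. Hence $\Phi_h(u)/N$ converges to the inner limit. Theorem~\ref{algo}(c) and~\eqref{sandwich} give $\Phi_0\le\Phi_h\le\Phi_0+\varepsilon N+o(N)$ for small $h$, so $\Phi_0(u)/N\to f(u)$.

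For $u>1$ we have $L^*\ln u\le\Phi_0(u)\le L^*\ln u+cN$, so $L^*/N\to\ell_{\max}$. As $S$ is concave with values in $[0,cN]$, its slopes near $N\ell$ are bounded. Thus $S(N\ell)=\min_u[\Phi_0(u)-N\ell\ln u]$, with the minimum attained for $\ln u$ in a fixed compact interval. On that interval $\Phi_0/N$ converges uniformly, being $1$-Lipschitz in $\ln u$. Theorem~\ref{main} and the bound on the slopes complete the proof.
\end{proof}

For random graphs, the conclusions hold in probability when the hypotheses do. We give two examples, of the kinds asked for in~\cite{MMS}.

The first is the giant component of a supercritical inhomogeneous random graph with finitely many types and an irreducible kernel. In this model the degrees of neighbours may be correlated. Deleting $\delta N$ vertices shrinks the giant by at most $\varepsilon N$ when $\delta$ is small~\cite[Thm.~3.9]{BJR}, which is (H3). The local limit is the associated branching process conditioned on survival~\cite{vdH}. With a single type, Corollary~\ref{local} contains the existence of the limiting length proved in~\cite{BWY}.

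The second is the preferential attachment graph of~\cite{BBCS}, with $m\ge2$ edges per new vertex. It converges locally in probability to the P\'olya-point tree, and every partition of its vertices into two macroscopic parts cuts a linear number of edges~\cite[Sec.~6 and App.~D]{ABS}. Its mean degree tends to $2m$, which is also the mean degree of the root of the limit. The degrees are therefore uniformly integrable, so that few vertices carry few edges, and (H3) follows. Corollary~\ref{local} then gives the longest length and the entropy of circuits in this growing network.

\head{Discussion and Conclusion.}
Neither (H2) nor (H3) can be omitted from the conclusion that the algorithm is exact. On every connected cubic graph and for $u>1/2$, the constant messages $y=\sqrt{2u-1}/u$ form a fixed point with $h=0$. By Theorem~\ref{algo}(b) the algorithm converges to it, and as $u$ varies it returns the positive entropy~\eqref{reg} for all $0<\ell<1$.

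Now take a growing number of copies of a connected cubic graph of growing girth, subdivide one or two edges in each, and join the new vertices by bridges to form a chain. The result is cubic and satisfies (H1) and (H2), but its circuits have length $o(N)$. Alternatively, subdivide every edge of a cubic expander, and attach each new vertex by a bridge to the degree-two vertex of a copy of $K_4$ with one subdivided edge. The result is cubic and satisfies (H1) and (H3), but its circuits have length at most $N/5$. The output is therefore not in general a lower bound, a possibility raised in~\cite{MMS}. Under (H1) and (H2) it is an asymptotic upper bound, and (H3) turns this bound into an equality.

Networks with a positive density of short circuits are outside Theorem~\ref{main}. Corollary~\ref{robust}, however, does not use (H2). For any sparse and robustly connected sequence, it reduces the entropy of circuits to that of linear forests with few paths. It would be interesting to find the clustered networks on which this reduced problem can still be solved by message passing. It also remains to quantify the error terms, and to count circuits of one exactly prescribed length under a suitable aperiodicity condition.

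\end{document}
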